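\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{geometry}
\usepackage{parskip}

\title{Games on graphs: existence, uniqueness,\\ and universality of the long-term behavior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Ran}{\operatorname{Ran}}

\begin{document}

\maketitle

\begin{abstract}
We study two agents who control the same continuous-time Markov chain on a finite directed graph. Both pay, on every edge, one fixed convex cost satisfying mild regularity and non-degeneracy assumptions, for instance the entropic cost. The game has a unique feedback equilibrium for every horizon. For each even dimension and each degree, we construct a strongly connected graph that realizes every polynomial vector field of that dimension and degree on any trapping region, up to rescaling and an arbitrarily small error in the field. Only the running rewards have to be chosen, and the equilibrium then follows the flow as the horizon grows, for an open set of terminal payoffs. In particular, the equilibrium payoff per unit of time can fail to converge for an open set of terminal payoffs. In discrete time, every bounded orbit of a polynomial map is realized exactly by a finite stochastic game with positive transition probabilities and a unique subgame-perfect equilibrium for each horizon.
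\end{abstract}

\section{Introduction}

A basic principle of optimal control is that a problem with a distant horizon can be replaced by a stationary one. For continuous-time Markov chains on strongly connected finite graphs, this principle was established by Gu\'eant and Manziuk \cite{gm}, who were motivated by market making. If the Hamiltonians are increasing, the value of the problem with horizon $T$ and initial node $i$ satisfies
\begin{equation}\label{one}
U_i(T)=\gamma T+\xi_i+q+o(1),
\end{equation}
where only the constant $q$ depends on the terminal payoff. They point out that their argument does not use convexity. It therefore covers the equations of zero-sum games with increasing Hamiltonians as well.

It is natural to ask what remains of \eqref{one} for two agents whose interests are neither identical nor opposed. The framework of \cite{gm} is well suited to this question. In continuous time and with separate costs, the finite-horizon feedback equilibrium is unique, so there is no selection problem. On a strongly connected finite graph, the state can neither escape nor be trapped. One might thus expect the payoff per unit of time, at least, to converge.

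For zero-sum games this weaker property is very general. It holds for all finite stochastic games (see \cite{bk}) and for all games with a definable Shapley operator (see \cite{bgv}), and the counterexample of Vigeral \cite{vigeral} relies on data that oscillate infinitely often. For nonzero-sum games, Weeren, Schumacher and Engwerda \cite{wse} showed in a linear-quadratic model that the limit of the equilibrium can depend on the terminal condition. Zinkevich, Greenwald and Littman \cite{zgl} found finite games in which backward induction approaches a cycle, in which case average payoffs still converge. Renault and Ziliotto \cite{rz} proved that the set of discounted equilibrium payoffs of a finite game can diverge, but that the set of stationary equilibrium payoffs always converges. Their example with no convergent selection \cite{rz2} has a hidden state. Finally, the chaotic behavior obtained by Dana and Montrucchio \cite{dm} concerns the motion of the state under a stationary equilibrium, and not the dependence on the horizon.

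In this paper, we show that with two agents the long-term behavior is as rich as that of general differential equations. We fix a single convex cost, subject to assumptions \ref{A1}--\ref{A3} below, and charge it to both agents on every edge. Given $d$ and $m$, we construct one strongly connected graph with the following property. Let $X$ be a polynomial vector field on $\R^{2d}$ with a trapping region, and let $\varphi$ be a polynomial map with values in $\R^2$, both of degree at most $m$. Then, for suitable running rewards and for an open set of terminal payoffs, the pair of equilibrium values satisfies
\[
W_i(T)=\rho\int_0^{\rho^mT}\tilde\varphi(a(s))\,ds+\xi_i\big(a(\rho^mT)\big)+q+o(1),\qquad \dot a=\tilde X(a).
\]
Here $(\tilde X,\tilde\varphi)$ is as close to $(X,\varphi)$ as we wish, $\rho>0$ is a small scale factor, and $\xi$ is an embedding. Formula \eqref{one} corresponds to a rest point of $\tilde X$. It follows that the growth rate can depend on the terminal payoff, that the controls can be chaotic functions of the horizon, and that $W_i(T)/T$ can diverge for an open set of terminal payoffs. All this happens while the intensities of all edges stay between two positive constants. We also prove an exact counterpart in discrete time. It yields a game with two states and four actions per player whose unique subgame-perfect equilibrium has no limiting average payoff.

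Realizing jets on a center manifold in order to produce complicated dynamics is a method known from parabolic equations (see Pol\'a\v{c}ik \cite{polacik}, and Vakulenko \cite{vakulenko} for a related slow-fast approach). Encoding arithmetic in equilibria is familiar from static games (see \cite{datta,dgp}). The difficulty here is that the nonlinearity is imposed, and that each node essentially averages the values of its neighbors. The main step is to show that the small departures from averaging caused by the second agent generate all linear maps, and then all jets.

In Section 2 we describe the game, and in Section 3 we prove that it has a unique equilibrium. In Section 4 we study the stationary equations on acyclic graphs. In Section 5 we use them to prove our main result, Theorem \ref{main}. Section 6 deals with finite games in discrete time.

\section{Notation and problem description}

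Let $\mathcal G$ be a finite directed graph with set of nodes $\I$, and let $\V(i)\subset\I\setminus\{i\}$ be the set of successors of $i$. Let $T>0$. Each agent $n\in\{1,2\}$ chooses a feedback control, that is, bounded measurable functions $t\in[0,T]\mapsto\lambda^n_t(i,j)\in\R_+$ for $i\in\I$ and $j\in\V(i)$. A Markov chain $Z$ then jumps from $i$ to $j$ with intensity $\lambda^1_t(i,j)+\lambda^2_t(i,j)$. When it starts from $i$ at time $t$, agent $n$ receives
\[
\mathbb E\bigg[\int_t^T\Big(r^n_{Z_s}-\sum_{j\in\V(Z_s)}L\big(\lambda^n_s(Z_s,j)\big)\Big)ds+g^n_{Z_T}\bigg].
\]
We call $r=(r^1_i,r^2_i)_{i\in\I}$ the running reward and $g=(g^1_i,g^2_i)_{i\in\I}$ the terminal payoff. An \emph{equilibrium} is a pair of feedback controls each of which is optimal against the other from every $(t,i)$.

The cost $L:\R_+\to[0,+\infty]$ is fixed in Sections 2 to 5. We set $h(p)=\sup_{\lambda\ge0}(\lambda p-L(\lambda))$ and make the following assumptions:
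\begin{enumerate}[label=(A\arabic*)]
\item\label{A1} Convexity and growth: $L$ is convex and lower semi-continuous, $\min L=0$, and $L(\lambda)/\lambda\to+\infty$ as $\lambda\to+\infty$.
\item\label{A2} Regularity: $h$ has a locally Lipschitz derivative, and is $C^\infty$ near $0$.
\item\label{A3} Non-degeneracy: $h'(0)>0$ and $h''(0)>0$.
\end{enumerate}
Thus $h$ is non-decreasing, $h(0)=0$, and $h'(p)$ is the only maximizer in the definition of $h(p)$. Assumption \ref{A3} says that the cheapest intensity is positive and that the agents react to small incentives. Two examples are the entropic cost $L(\lambda)=\lambda\log\lambda-\lambda+1$, for which $h(p)=e^p-1$, and the quadratic cost $L(\lambda)=\frac12(\lambda-1)^2$.

Let us define $H:\R^2\to\R^2$ by
\[
H(p,q)=\big(h(p)+h'(q)\,p,\ \ h(q)+h'(p)\,q\big).
\]
In terms of the remaining time, the Hamilton-Jacobi system of the game is
\begin{equation}\label{HJ}
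\frac{d}{dt}W_i(t)=r_i+\sum_{j\in\V(i)}H\big(W_j(t)-W_i(t)\big),\qquad W_i(0)=g_i,\qquad i\in\I,
\end{equation}
with unknowns $W_i=(W^1_i,W^2_i)$. We abbreviate it as $\dot W=r+\F(W)$. The map $\F$ is unchanged when the same element of $\R^2$ is added at all nodes, an operation that we call adding a constant.

Throughout, smooth means $C^\infty$, and a matrix is \emph{stable} if all its eigenvalues have negative real part.

\section{Existence and uniqueness of the equilibrium}

The finite-horizon problem is solved by a classical verification argument.

\begin{theorem}\label{wellposed}
Eq.~\eqref{HJ} has a unique solution on $\R_+$. For every $T>0$, the game has a unique equilibrium, up to null sets of times. It is given by
\[
\lambda^n_t(i,j)=h'\big(W^n_j(T-t)-W^n_i(T-t)\big),
\]
and the payoff of agent $n$ from $(t,i)$ is $W^n_i(T-t)$.
\end{theorem}

\begin{proof}
The map $\F$ is locally Lipschitz. Its component $\F^n_i(W)$ is non-positive at a node $i$ where $W^n$ is maximal, and non-negative at a node where $W^n$ is minimal. Hence $\|W^n(t)\|_\infty\le\|g^n\|_\infty+t\|r^n\|_\infty$, and the maximal solution is global.

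Let us fix a control $\lambda^2$. For the same reasons, the equation
\[
-\dot V_i=r^1_i+\sum_{j\in\V(i)}\Big(h(V_j-V_i)+\lambda^2_t(i,j)(V_j-V_i)\Big),\qquad V(T)=g^1,
\]
has a unique Lipschitz solution on $[0,T]$. Write $p_{ij}=V_j-V_i$. By Dynkin's formula, the payoff of a control $\lambda^1$ from $(t,i)$ is $V_i(t)-\mathbb E\int_t^T\Delta_s(Z_s)ds$, where
\[
\Delta_s(i)=\sum_{j\in\V(i)}\Big(h(p_{ij}(s))-\lambda^1_s(i,j)p_{ij}(s)+L(\lambda^1_s(i,j))\Big)\ge0 .
\]
The chain started from $(0,i)$ stays at $i$ until $T$ with positive probability. So $\lambda^1$ is optimal from every starting point if and only if $\lambda^1_s(i,j)=h'(p_{ij}(s))$ for all edges and almost all $s$. The same holds with the agents exchanged. Consequently, the payoffs of any equilibrium solve Eq.~\eqref{HJ} after time reversal, and the solution of Eq.~\eqref{HJ} defines an equilibrium.
\end{proof}

\section{Stationary problem on acyclic graphs: from linear maps to arbitrary jets}

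Near the origin, the Jacobian matrix of $H$ is
\begin{equation}\label{J}
J(p,q)=\begin{pmatrix}h'(p)+h'(q)&h''(q)\,p\\ h''(p)\,q&h'(p)+h'(q)\end{pmatrix},\qquad J(0)=2h'(0)I .
\end{equation}
We fix $\delta>0$ such that, on $[-3\delta,3\delta]$, the function $h$ is smooth with $h''>0$ and $\frac12h'(0)\le h'\le2h'(0)$, and such that $J(c)+J(c)^\top$ is positive definite for $|c|\le3\delta$.

For the moment we allow multiple edges, and we denote by $\nu_{ij}\in\mathbb N$ the number of edges from $i$ to $j$. They will be removed in Section 5.

A \emph{circuit} with inputs $0,\dots,n$ consists of the following data:
\begin{itemize}
\item a finite acyclic directed multigraph whose nodes without successors are exactly $0,\dots,n$ (the other nodes are called internal);
\item a distinguished node, called the output;
\item base values $\bar W_i\in\R^2$ with $|\bar W_i|<\delta$, which vanish at the inputs and at the output.
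\end{itemize}
Each internal node $i$ is given the reward $r_i=-\sum_j\nu_{ij}H(\bar W_j-\bar W_i)$. Given small values $w_0,\dots,w_n\in\R^2$ at the inputs, we consider the stationary equations
\begin{equation}\label{stat}
r_i+\sum_j\nu_{ij}H(W_j-W_i)=0\qquad\text{for all internal nodes } i.
\end{equation}
At the base values, the derivative of the $i$-th equation with respect to $W_i$ is
\begin{equation}\label{block}
-\sum_j\nu_{ij}J(\bar W_j-\bar W_i).
\end{equation}
This matrix is stable because its symmetric part is negative definite. Since the graph is acyclic, the implicit function theorem solves Eq.~\eqref{stat} node by node, smoothly and uniquely near $\bar W$. The solution commutes with the addition of constants. The value at the output therefore has the form
\[
w_0+f(w_1-w_0,\dots,w_n-w_0),
\]
where $f:(\R^2)^n\to\R^2$ is a smooth germ at $0$ with $f(0)=0$. We denote by $\C_n$ the set of germs obtained in this way. We write $O_k$ for any smooth germ that is $O(|x|^k)$.

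Taking an input as output shows that $\C_n$ contains $0$ and the projections $x\mapsto x_j$. We can also identify the inputs of one circuit with the outputs of other circuits, since all these nodes have base value $0$. This gives the composition rule
\begin{equation}\label{comp}
f\in\C_l,\quad f_0,\dots,f_l\in\C_n\quad\Longrightarrow\quad f_0+f(f_1-f_0,\dots,f_l-f_0)\in\C_n .
\end{equation}

We only need one family of elementary circuits, indexed by an integer $\nu\ge1$ and by $c\in\R^2$ with $|c|<\delta$. A first internal node has base value $c$ and a single edge, to input $1$, so that its value is $w_1+c$. The output has one edge to this node and $\nu$ edges to input $0$. The resulting germ $f=f_{\nu,c}\in\C_1$ solves
\[
\nu H(-f(x))+H(x+c-f(x))=H(c).
\]
Expanding this identity gives
\begin{equation}\label{gate}
Df_{\nu,c}(0)=\big(\nu J(0)+J(c)\big)^{-1}J(c),\qquad f_{1,0}(x)=\frac x2+Q(x,x)+O_3,
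\end{equation}
where $Q=D^2H(0)/(16h'(0))$. The symmetric bilinear map $Q$ is not zero, because $h''(0)>0$.

We start with first derivatives. The elementary circuits are close to weighted averages, but their compositions can amplify and change signs.

\begin{lemma}\label{linear}
Every linear map $(\R^2)^n\to\R^2$ is the differential at $0$ of an element of $\C_n$.
\end{lemma}

\begin{proof}
Let $\M=\{Df(0):f\in\C_1\}\subset\R^{2\times2}$. It contains $0$, $I$ and $I/2$, and \eqref{comp} gives
\begin{equation}\label{Mstab}
A,B,M\in\M\quad\Longrightarrow\quad A+M(B-A)\in\M .
\end{equation}
In particular $\M$ is closed under products and midpoints. Its closure $\overline\M$ is convex and also satisfies \eqref{Mstab}.

Let us prove that $\M$ is dense. Otherwise $\overline\M$ has a boundary point $A$, and the closed convex cone $\mathcal K$ generated by $\overline\M-A$ lies in a half-space. By \eqref{Mstab}, $M\mathcal K\subset\mathcal K$ for all $M\in\M$. Since $\nu Df_{\nu,c}(0)\to J(c)/(2h'(0))$ as $\nu\to+\infty$, we get $J(c)\mathcal K\subset\mathcal K$ for $|c|<\delta$. By \eqref{J} and \ref{A3}, the choices $c=(p,0)$ and $c=(0,p)$ provide positive multiples of
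\[
\begin{pmatrix}1&s\\0&1\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}1&0\\s&1\end{pmatrix}
\]
for all small $s$ of either sign. Every element of $SL_2(\R)$ is a product of such matrices, so $\mathcal K$ is invariant under left multiplication by $SL_2(\R)$. As $-I\in SL_2(\R)$, the cone $\mathcal K$ is a vector space. It contains $I-A$ and $-A$, hence $I$, hence $SL_2(\R)$, which spans $\R^{2\times2}$. This is a contradiction.

Let us now prove that $\M$ has non-empty interior. The curve $M(p)=Df_{1,(p,0)}(0)$ lies in $\M$, and
\[
M'(0)=\frac{h''(0)}{8h'(0)}\begin{pmatrix}1&1\\0&1\end{pmatrix}
\]
is invertible. By density, we can choose linearly independent $B_1,\dots,B_4\in\M$. The map $(p_1,\dots,p_4)\mapsto\frac14\sum_sM(p_s)B_s$ takes its values in $\M$ and has an invertible differential at $0$. So $\M$ contains a non-empty open set $\mathcal U$.

For any matrix $A$, the open set $2A-\mathcal U$ meets $\M$, so that $A$ is the midpoint of two elements of $\M$. Therefore $\M=\R^{2\times2}$.

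Finally, the set of differentials of elements of $\C_n$ contains the projections. By \eqref{comp}, it is closed under midpoints and under left multiplication by arbitrary matrices. It thus contains all linear maps.
\end{proof}

To isolate terms of higher order, we need a subtraction that is accurate on the diagonal.

\begin{lemma}\label{subtract}
For every $k$, there exists $D\in\C_2$ such that $D(x,y)=x-y+O_2$ and $D(x,x)=O_k$.
\end{lemma}

\begin{proof}
Lemma \ref{linear} gives the case $k=2$. If $D$ is suitable for some $k\ge2$, then $(x,y)\mapsto D(D(x,y),D(y,y))$ is suitable for $k^2$.
\end{proof}

\begin{lemma}\label{homog}
If $P:(\R^2)^n\to\R^2$ is a homogeneous polynomial map of degree $k\ge1$, then $\C_n$ contains a germ of the form $P+O_{k+1}$.
\end{lemma}

\begin{proof}
Let $\mathcal P_{n,k}$ be the set of those $P$ for which the conclusion holds. By Lemma \ref{linear} and \eqref{comp}, these sets are vector spaces, and they are preserved by composition with linear maps on either side. The case $k=1$ is Lemma \ref{linear}.

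\emph{The case $k=2$.} Given a matrix $M$, choose $f\in\C_1$ with $f(y)=My+R(y)+O_3$, where $R$ is quadratic. By \eqref{comp}, the germs
\[
f_1=f_{1,0}\big(x_1+f(x_2-x_1)\big),\qquad f_2=f_{1,0}(x_1)+f\big(f_{1,0}(x_2)-f_{1,0}(x_1)\big)
\]
belong to $\C_2$. In the variables $x=x_1$ and $y=x_2-x_1$, both have linear part $\frac12(x+My)$. By \eqref{gate}, their quadratic parts are respectively
\[
Q(x+My,x+My)+\tfrac12R(y)\quad\text{and}\quad Q(x,x)+2MQ(x,y)+MQ(y,y)+\tfrac14R(y).
\]
With $D$ given by Lemma \ref{subtract} for $k=3$, we have $D(f_1,f_2)=f_1-f_2+O_3$. So the difference $P$ of the two quadratic parts belongs to $\mathcal P_{2,2}$. The part of $P$ that is bilinear in $(x,y)$ is $2Q(x,My)-2MQ(x,y)$.

Suppose that this expression vanishes identically for every $M$. Then each $Q(x,\cdot)$ commutes with all matrices, so $Q(x,y)=\ell(x)y$ for some linear form $\ell$. By symmetry $\ell(x)y=\ell(y)x$ for all $x,y\in\R^2$. This forces $\ell=0$ and contradicts $Q\neq0$.

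Hence there are $P\in\mathcal P_{2,2}$ and $v\in(\R^2)^2$ with $P(v)\ne0$. Composing $P$ on the right with $x\mapsto\ell(x)v$, and on the left with a matrix, we see that $\mathcal P_{n,2}$ contains $\ell(x)^2e$ for every linear form $\ell$ on $(\R^2)^n$ and every $e\in\R^2$. These maps span all quadratic maps.

\emph{From $k$ to $k+1$.} Let $x^1$ denote the first coordinate of $x\in\R^2$. By the previous case, there is $\Pi_0\in\C_2$ with $\Pi_0(x,y)=x^1y+O_3$. Take $D$ with $D(x,x)=O_{k+2}$ and set
\[
\Pi(x,y)=D\big(\Pi_0(x,y),\Pi_0(x,0)\big).
\]
Then $\Pi\in\C_2$, $\Pi(x,y)=x^1y+O_3$ and $\Pi(x,0)=O_{k+2}$. Therefore
\[
\Pi(x,y)=x^1y+O\big(|x|^{k+2}+|y|(|x|+|y|)^2\big).
\]
We substitute for $x$ an element of $\C_n$ equal to $(\ell,0)+O_2$, and for $y$ an element equal to $P+O_{k+1}$ with $P\in\mathcal P_{n,k}$. The result is $\ell P+O_{k+2}$. By the induction hypothesis, the products $\ell P$ span all homogeneous maps of degree $k+1$.
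\end{proof}

We can now prove the main result of this section.

\begin{proposition}\label{jets}
For every smooth germ $\Psi:(\R^2)^n\to\R^2$ with $\Psi(0)=0$ and every $k\ge1$, there exists $f\in\C_n$ with $f=\Psi+O_k$.
\end{proposition}

\begin{proof}
For $k=1$ take $f=0$. Assume that the result holds for $k$. Choose $S\in\C_2$ with $S(x,y)=x+y+O_2$, and let $\sigma=S(\cdot,0)$, which is a local diffeomorphism. There is $f_1\in\C_n$ with $f_1=\sigma^{-1}\circ\Psi+O_k$. Hence $S(f_1,0)=\Psi-P+O_{k+1}$ for some $P$ homogeneous of degree $k$. By Lemma \ref{homog}, there is $f_2\in\C_n$ with $f_2=P+O_{k+1}$. Then $S(f_1,f_2)=S(f_1,0)+f_2+O_{k+1}=\Psi+O_{k+1}$.
\end{proof}

\begin{remark}
With a single agent, the analogue of $\M$ is contained in $[0,1]$ by the comparison principle. The off-diagonal entries of \eqref{J}, which describe the effect of one agent's reaction on the other, are responsible for Lemma \ref{linear}, however small $\delta$ is.
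\end{remark}

\section{Asymptotic analysis of the finite-horizon game}

Let us fix integers $d,m\ge1$. For $w=(w_0,\dots,w_d)\in(\R^2)^{d+1}$, we write $x_j=w_j-w_0$ and $x=(x_1,\dots,x_d)\in\R^{2d}$. We use a parameter $\zeta=(\zeta_{i,\alpha})$, where $\zeta_{i,\alpha}\in\R^2$, $0\le i\le d$, and $\alpha\in\mathbb N^{2d}$ is a multi-index with $|\alpha|\le m$. It lists the coefficients of the polynomial map
\[
P(x,\zeta)=\big(P_i(x,\zeta)\big)_{0\le i\le d},\qquad P_i(x,\zeta)=\sum_{|\alpha|\le m}x^\alpha\zeta_{i,\alpha}.
\]
Our first step is to close circuits into a graph on which $\zeta$ is set by the rewards.

\begin{proposition}\label{graph}
There exist a strongly connected directed graph $\mathcal G_{d,m}$ without loops or multiple edges, an injective linear map $\iota:(\R^2)^{d+1}\to(\R^2)^\I$, and smooth maps $\Gamma(w,\zeta)$ and $r(\zeta)$ with values in $(\R^2)^\I$, defined for small $x$ and $\zeta$, with the following properties.
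\begin{enumerate}[label=(\roman*)]
\item $\Gamma(\cdot,\zeta)$ commutes with the addition of constants, and $\bar W=\Gamma(0,0)$ satisfies $|\bar W_i|<\delta$ for all $i$.
\item $r(\zeta)+\F(\Gamma(w,\zeta))=\iota P(x,\zeta)+O_{m+2}$, the remainder being a function of $(x,\zeta)$.
\item Let $\Lambda=D\F(\bar W)$ and $E=\Ran\Lambda$. Then $(\R^2)^\I=\ker\Lambda\oplus E$, and $\Lambda|_E$ is stable. Moreover, $D_w\Gamma(0,0)$ is an isomorphism onto $\ker\Lambda$, and $\Ran\iota\cap E=\{0\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: a multigraph.} We introduce slow nodes $0,\dots,d$ and parameter nodes $(i,\alpha)$. They serve as inputs, with respective values $w_j$ and $w_0+\zeta_{i,\alpha}$. Since $H$ is invertible near $0$, Proposition \ref{jets} provides, for each $i\in\{0,\dots,d\}$, a circuit whose output $o_i$ has the value
\begin{equation}\label{output}
w_i+H^{-1}\big(P_i(x,\zeta)\big)+O_{m+2}.
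\end{equation}
We take these circuits with disjoint sets of internal nodes, and delete the internal nodes that cannot be reached from the corresponding output.

We add one edge from each slow node $i$ to $o_i$, and give $i$ the reward $0$. We add one edge from each parameter node $(i,\alpha)$ to node $0$, and give $(i,\alpha)$ the reward $-H(-\zeta_{i,\alpha})$. Its stationary equation is then solved by $w_0+\zeta_{i,\alpha}$. Internal nodes and parameter nodes are called fast. At each fast node, we multiply the reward and the multiplicities of all outgoing edges by an integer $K$, to be chosen below. This does not change the stationary equations.

Let $r(\zeta)$ be the resulting rewards, let $\Gamma(w,\zeta)$ collect the values of all nodes, and let $\iota$ be the extension by zero outside the slow nodes. Then (i) holds. The vector $r(\zeta)+\F(\Gamma(w,\zeta))$ vanishes at fast nodes, and equals $P_i(x,\zeta)+O_{m+2}$ at the slow node $i$ by \eqref{output}. This is (ii).

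The expression \eqref{output} depends on every input $(i,\alpha)$ and on every slow input $j\notin\{0,i\}$. So $o_i$ is an internal node from which all these inputs, and hence also node $0$, can be reached. Every node leads to a slow node, and every node can be reached from a slow node. The multigraph is therefore strongly connected, and it has no loops.

\emph{Step 2: the linearization.} Separating slow and fast nodes, we write
\[
\Lambda=\begin{pmatrix}\Lambda_{ss}&\Lambda_{sf}\\K\Lambda_{fs}&K\Lambda_{ff}\end{pmatrix},
\]
with four blocks independent of $K$. The fast nodes span an acyclic graph, so $\Lambda_{ff}$ is block triangular with diagonal blocks of the form \eqref{block}. It is therefore stable.

Write $D_w\Gamma(0,0)w=(w,Gw)$. Since $P(x,0)=0$, differentiating (ii) gives $\Lambda_{ss}+\Lambda_{sf}G=0$ and $\Lambda_{fs}+\Lambda_{ff}G=0$. After the change of coordinates $(w,y)\mapsto(w,y-Gw)$, the matrix $\Lambda$ becomes
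\[
\begin{pmatrix}0&\Lambda_{sf}\\0&K\Lambda_{ff}-G\Lambda_{sf}\end{pmatrix}.
\]
We fix $K$ so large that the lower right block is stable. This gives all of (iii) except its last assertion. For that assertion, if $\Lambda(w,y)=(v,0)$, then the second row gives $y=Gw$, and the first row gives $v=0$.

\emph{Step 3: removing multiple edges.} We replace each node $j$ by $\max_i\nu_{ij}$ copies, all with the reward of $j$. From every copy of $i$, we draw one edge to each of the first $\nu_{ij}$ copies of $j$. The new graph has no loops or multiple edges. It is strongly connected, because paths lift and each copy of $j$ receives an edge from all copies of some node.

Let $E_0$ be the space of vectors that take the same value on all copies of a node. It is invariant, and the equations on $E_0$ are those of the multigraph. We regard $\Gamma$, $r$ and $\iota$ as taking values in $E_0$, so that (i) and (ii) are preserved.

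Two copies of $i$ have the same successors. In the linearized equation, the difference of their values thus evolves according to the stable matrix \eqref{block}. Hence $\Lambda$ induces a stable map on the quotient by $E_0$. In particular the new eigenvalues have negative real part, and $\Lambda W\in E_0$ implies $W\in E_0$. Property (iii) follows.
\end{proof}

We shall use Fenichel's theorem on attracting slow manifolds (see \cite[Theorem 9.1]{fenichel} and \cite{jones}), with parameters treated as additional slow variables. Consider a smooth system
\begin{equation}\label{slowfast}
\dot a=\rho\,R_1(a,b,\theta,\rho),\qquad \dot b=Ab+R_0(a,\theta)+\rho\,R_2(a,b,\theta,\rho),
\end{equation}
where $A$ is stable, and where $a$ and the parameter $\theta$ range over given balls. Let $k\ge1$. The theorem states the following for small $\rho>0$.
\begin{itemize}
\item There is a locally invariant manifold $b=\beta(a,\theta,\rho)$. The function $\beta$ is jointly $C^k$ up to $\rho=0$, where it equals $-A^{-1}R_0$.
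\item A neighborhood of this manifold carries a $C^1$ submersion $(a,b)\mapsto\pi(a,b)$, the projection along the stable fibers, with $\pi(a,\beta(a,\theta,\rho))=a$. The solution issued from $(a,b)$ is within $Ce^{-\kappa t}$ of the solution on the manifold issued from the point above $\pi(a,b)$, as long as the latter stays above the ball. The constants $C,\kappa>0$ do not depend on $\rho$.
\end{itemize}

A \emph{trapping region} for a vector field is a compact domain with smooth boundary along which the field points strictly inward. We can now state our main result.

\begin{theorem}[Universality]\label{main}
Assume \ref{A1}--\ref{A3}, and consider the game on the graph $\mathcal G_{d,m}$, which depends only on $L$, $d$ and $m$. Let $X:\R^{2d}\to\R^{2d}$ and $\varphi:\R^{2d}\to\R^2$ be polynomial maps of degree at most $m$, and let $B$ be a trapping region for $X$. Let $k\ge1$ and $\varepsilon>0$.

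Then there exist $\rho>0$ and an open ball $\mathcal R\subset(\R^2)^\I$ such that, for every running reward $r\in\mathcal R$, there are
\begin{itemize}
\item maps $\tilde X$ and $\tilde\varphi$ within $\varepsilon$ of $X$ and $\varphi$ in $C^k(B)$, with $B$ a trapping region for $\tilde X$,
\item a $C^k$ map $\xi:B\to(\R^2)^\I$ that is an embedding modulo constants,
\item an open set $\mathcal O\subset(\R^2)^\I$ and a continuous open surjection $\pi$ from $\mathcal O$ onto the interior of $B$,
\end{itemize}
with the following property. For every terminal payoff $g\in\mathcal O$, there is $q\in\R^2$ such that
\begin{equation}\label{expansion}
W_i(T)=\rho\int_0^{\rho^mT}\tilde\varphi(a(s))\,ds+\xi_i\big(a(\rho^mT)\big)+q+\underset{T\to+\infty}{o}(1),\qquad i\in\I,
\end{equation}
where $\dot a=\tilde X(a)$ and $a(0)=\pi(g)$. For these terminal payoffs and all horizons, the equilibrium controls take their values in $[\frac12h'(0),2h'(0)]$.

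If $(X,\varphi)$ depends continuously on a parameter in a compact set, with $B$ fixed, then $\rho$ can be chosen independent of this parameter, and the maps $(\tilde X,\tilde\varphi)$ attached to the center of $\mathcal R$ depend continuously on it in $C^k(B)$.
\end{theorem}

\begin{proof}
We write $W=\Gamma(w,\zeta)+e$ with $e\in E$. By Proposition \ref{graph}(iii), the map $(w,e)\mapsto W$ has an invertible differential at the origin when $\zeta=0$. It commutes with the addition of constants. Applying the inverse function theorem modulo constants, we see that for small $\zeta$ it is a diffeomorphism from the set where $x$ and $e$ are small, and $w_0$ is arbitrary, onto an open set.

For $v\in(\R^2)^{d+1}$, let us decompose
\[
\iota v=D_w\Gamma(0,0)Sv+S'v,\qquad S'v\in E.
\]
The endomorphism $S$ is invertible, because $\iota$ is injective and $\Ran\iota\cap E=\{0\}$. Writing $X=(X_1,\dots,X_d)$ with $X_j$ valued in $\R^2$, we define coefficients $c=(c_{i,\alpha})$ by
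\[
P(a,c)=S^{-1}\big(\varphi(a),\ \varphi(a)+X_1(a),\ \dots,\ \varphi(a)+X_d(a)\big).
\]
For small $\rho>0$, we choose
\[
\zeta_{i,\alpha}=\rho^{m+1-|\alpha|}c_{i,\alpha},\qquad\mathcal R=\big\{r(\zeta)+\rho^{m+2}r':\ |r'|<1\big\},
\]
and we rescale the unknowns by $x=\rho a$ and $e=\rho^{m+1}b$. Notice that $P(x,\zeta)=\rho^{m+1}P(a,c)$.

Let $\theta=(c,r')$. In the rest of the proof, $O(\rho)$ stands for $\rho$ times a smooth function of $(a,b,\theta,\rho)$, defined on any given bounded set of $(a,b,\theta)$ when $|\rho|$ is small. Each of $x$, $\zeta$ and $e$ is $O(\rho)$. By Proposition \ref{graph}(ii) and Taylor's formula, Eq.~\eqref{HJ} becomes
\[
\big(D_w\Gamma(0,0)+O(\rho)\big)\dot w+\dot e=\rho^{m+1}\big(\iota P(a,c)+\Lambda b+O(\rho)\big).
\]
Since $\Lambda b\in E$, solving for $(\dot w,\dot e)$ gives
\begin{align}
\dot w_0&=\rho^{m+1}\big(\varphi(a)+O(\rho)\big),\label{eqw}\\
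\dot a&=\rho^m\big(X(a)+O(\rho)\big),\label{eqa}\\
\dot b&=\Lambda b+S'P(a,c)+O(\rho).\label{eqb}
\end{align}
Eqs.~\eqref{eqa} and \eqref{eqb} have the form \eqref{slowfast}. We apply Fenichel's theorem over a ball whose interior contains $B$, and obtain $\beta$ and $\pi$.

We define $\tilde\varphi$ and $\tilde X$ by substituting $b=\beta(a,\theta,\rho)$ in the parentheses of \eqref{eqw} and \eqref{eqa}. They converge to $\varphi$ and $X$ in $C^k(B)$ as $\rho\to0$, uniformly for bounded $\theta$, and they depend continuously on $\theta$. For small $\rho$, this gives all the assertions on $\tilde X$ and $\tilde\varphi$, including the last one of the theorem. We set
\[
\xi(a)=\Gamma\big((0,\rho a),\zeta\big)+\rho^{m+1}\beta(a,\theta,\rho).
\]
This is an embedding modulo constants, because it is a graph in the coordinates $(x,e)$.

Let $\mathcal O$ be the set of those $g$ whose coordinates $(a,b)$ lie in the domain of $\pi$ and are mapped to the interior of $B$. This set is open, and $\pi$ induces on it a continuous open surjection onto the interior of $B$.

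Let $g\in\mathcal O$, and let $a(\cdot)$ now denote the orbit of $\tilde X$ issued from $\pi(g)$. It stays in $B$ forever. Therefore $W_i(t)-w_0(t)-\xi_i(a(\rho^mt))$ tends to $0$ exponentially fast. By \eqref{eqw}, so does $\dot w_0(t)-\rho^{m+1}\tilde\varphi(a(\rho^mt))$, which is thus integrable. Integrating it gives \eqref{expansion}.

Finally, the rescaled coordinates of the solution stay in a bounded set independent of $\rho$. For small $\rho$, we thus have $|W_j(t)-W_i(t)|\le3\delta$ for all $i$, $j$ and $t$. The bounds on the controls follow from Theorem \ref{wellposed} and the choice of $\delta$.
\end{proof}

\begin{remark}
The graph is connected and $h'$ is injective on $[-3\delta,3\delta]$. Hence the family $\big(h'(\xi^n_j(a)-\xi^n_i(a))\big)_{n,\,i,\,j\in\V(i)}$ determines $a$. The whole flow of $\tilde X$ can therefore be read on the equilibrium controls, viewed as functions of the remaining time.
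\end{remark}

The following corollary transfers three classical dynamical systems to the game. The second one is Bowen's heteroclinic cycle.

\begin{corollary}\label{cor}
Assume \ref{A1}--\ref{A3}. Each of the following situations occurs on some strongly connected graph, with all equilibrium controls in $[\frac12h'(0),2h'(0)]$.
\begin{enumerate}[label=(\roman*)]
\item For every running reward in a non-empty open set, there are two non-empty open sets of terminal payoffs on which $W_i(T)/T$ converges to two different limits.
\item For some running reward, there is a non-empty open set of terminal payoffs for which
\begin{equation}\label{diverge}
\liminf_{T\to+\infty}\frac{W^n_i(T)}T<\limsup_{T\to+\infty}\frac{W^n_i(T)}T,\qquad n\in\{1,2\},\ i\in\I .
\end{equation}
\item For every running reward in a non-empty open set, \eqref{expansion} holds with a field $\tilde X$ whose attractor is orbit equivalent to the geodesic flow of a closed hyperbolic surface. Moreover, \eqref{diverge} holds for a residual subset of $\mathcal O$.
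\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{expansion}, $W_i(T)/T$ is, up to $o(1)$, equal to $\rho^{m+1}$ times the average of $\tilde\varphi(a(\cdot))$ over $[0,\rho^mT]$. In (i) and (ii) we take $d=1$, write $a=(y,z)$, and choose $\varphi(y,z)=(y,y)$.

(i) The disc of radius $2$ is a trapping region for $X(y,z)=(y-y^3,-z)$. The hyperbolic sinks $(\pm1,0)$ persist for $\tilde X$, and $\tilde\varphi$ takes different values at them. We take the preimages of their basins under $\pi$.

(ii) We use the following fact (see \cite{gaunersdorfer,takens}). Suppose that a $C^3$ planar field has two hyperbolic saddles joined by a connection in each direction, and that their other separatrices lie outside the region bounded by this cycle. Suppose also that the product of the two stable eigenvalues exceeds the product of the two unstable ones. Then the cycle attracts all orbits that start close to it in this region. Along these orbits, the time average of a continuous function diverges whenever it takes different values at the two saddles.

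Let $X_0$ be a smooth field for which the disc $B$ of radius $3$ is a trapping region, and which is given on the disc of radius $2$ by
\[
X_0(y,z)=\big((3+y)(1-y^2-z^2)-z^2,\ yz\big).
\]
The axis $z=0$ and the unit circle are invariant. The boundary of the upper half of the unit disc is a cycle through the saddles $(1,0)$ and $(-1,0)$, whose eigenvalues are $(-8,1)$ and $(-1,4)$. Since $8>4$, the above conditions hold.

A perturbation may break the two connections, so we introduce two parameters. For $j=1,2$, choose a transversal to the $j$-th connection at its midpoint. Let $Y_j$ be a small bump field, supported near a point of this connection upstream of the transversal, and pushing across the connection in one direction. For $\mu\in[-1,1]^2$, set $X_\mu=X_0+\mu_1Y_1+\mu_2Y_2$. Let $s_j(\mu)$ be the signed distance between the unstable and the stable separatrix on the $j$-th transversal. With a suitable orientation, $s_j>0$ on the side $\mu_j=1$ of the square, and $s_j<0$ on the side $\mu_j=-1$.

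Compact arcs of separatrices depend continuously on the field in the $C^1$ topology. These strict inequalities therefore hold for every continuous family that is uniformly close enough to $(X_\mu)$. By the Poincar\'e--Miranda theorem, such a family has a member with $s_1=s_2=0$. This member has a cycle close to the original one, and the remaining conditions are open.

It remains to approximate $X_0$, $Y_1$ and $Y_2$ in $C^3(B)$ by polynomial maps, and to apply Theorem \ref{main} to the resulting family with $k=3$ and $\varepsilon$ small. For some $\mu$, the time averages of both components of $\tilde\varphi$ diverge on a non-empty open subset of $B$. Its preimage under $\pi$ is the required set.

(iii) We embed the unit tangent bundle $\Sigma$ of a closed hyperbolic surface in $\R^6$. We extend the geodesic field to a closed tubular neighborhood $B$ with a strong contraction toward $\Sigma$. Then $B$ is a trapping region, and $\Sigma$ is a transitive hyperbolic attractor whose basin contains $B$. We choose a smooth $\varphi$ equal to $(0,0)$ on one closed orbit and to $(1,1)$ on another.

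We use two standard properties of transitive hyperbolic attractors (see \cite{fh}). They persist under $C^1$-small perturbations, up to an orbit equivalence close to the identity, and the stable manifold of each of their closed orbits is dense in their basin. We approximate the field and $\varphi$ by polynomial maps and apply Theorem \ref{main} with $k=1$. The first assertion follows.

Moreover, if the approximations are good enough, both components of the time average of $\tilde\varphi$ have limits below $1/3$ on a dense subset of $B$, and limits above $2/3$ on another dense subset. For each integer $l$, consider the initial points for which both components of the average are below $1/3$ at some time larger than $l$, and above $2/3$ at another such time. They form a dense open set. Its preimage is open and dense in $\mathcal O$, because $\pi$ is continuous and open. On the intersection of these preimages, \eqref{diverge} holds.
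\end{proof}

\begin{remark}
The divergence is not caused by a lack of stationary solutions. Each rest point $a$ of $\tilde X$ gives a solution of the ergodic system
\[
\gamma=r_i+\sum_{j\in\V(i)}H\big(\xi_j(a)-\xi_i(a)\big),\qquad i\in\I,
\]
with $\gamma=\rho^{m+1}\tilde\varphi(a)$. In Corollary \ref{cor}(ii), the equilibrium alternates between two such solutions over longer and longer ranges of horizons.
\end{remark}

\begin{remark}
Theorem \ref{main} says nothing about terminal payoffs outside $\mathcal O$, and the oscillations that it produces have a small amplitude. The graphs are built for the purpose and we give no bound on their size. Convergence may still hold on particular graphs, such as the inventory graphs of market making.
\end{remark}

\section{Finite games in discrete time}

We finally consider two-player stochastic games in the usual sense, with finitely many states and actions. At each stage, the players observe the past and simultaneously choose mixed actions. In state $i$, the actions $(a,b)$ yield payoffs $r^n(i,a,b)$ and a law for the next state. The $T$-stage game has no terminal payoff. Here we are free to design the payoffs, and the realization is exact. The second player's payoff is that of an imitation game (see \cite{mt}).

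\begin{theorem}\label{finite}
Let $\Phi:\R^d\to\R^d$ and $\varphi:\R^d\to\R$ be polynomial maps of degree at most $m$, with $m\ge1$, and let $(x(t))_{t\in\mathbb N}$ be a bounded orbit of $\Phi$. There exist $\rho>0$ and a game with states $0,\dots,d$, with $\binom{d+m}m+1$ actions per player, and with all transition probabilities at least $\frac1{2(d+1)}$, such that the following holds. For every $T$, the $T$-stage game has a unique subgame-perfect equilibrium, and the total payoff of player~1 from state $i$ is
\[
u_i(T)=\rho\Big(\sum_{t=0}^{T-1}\varphi(x(t))+x_i(T)-x_i(0)\Big),
\]
with the convention $x_0=0$. If $x(0)$ and the coefficients of $\Phi$ and $\varphi$ are rational, the data of the game can be taken rational.
\end{theorem}

\begin{proof}
After a translation, we can assume that $x(0)=0$. The actions are the multi-indices $\alpha\in\mathbb N^d$ with $|\alpha|\le m$, together with one more action $*$. Let $N$ be their number. For $\alpha\ne0$, choose an index $j(\alpha)$ with $\alpha_{j(\alpha)}\ge1$, and let $\alpha^-=\alpha-e_{j(\alpha)}$, where $(e_j)$ is the canonical basis.

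We define an $N\times N$ matrix $A(x)$, linear in $x\in\R^d$. Its row $0$ is zero. For $\alpha\ne0$, its row $\alpha$ has the entry $x_{j(\alpha)}$ in column $\alpha^-$ and zeros elsewhere. Its row $*$ is minus the sum of the other rows. This matrix is nilpotent, its columns sum to zero, and the entries of each $A(e_j)$ belong to $\{0,1,-1\}$. Let
\[
\tau(x)=\frac1N\big(I-A(x)\big)^{-1}\mathbf 1,\qquad \mathbf 1=(1,\dots,1)^\top.
\]
We have $N\tau_0=1$ and $N\tau_\alpha=1+x_{j(\alpha)}N\tau_{\alpha^-}$. Thus $N\tau_\alpha$ equals $x^\alpha$ plus terms of lower degree, and the $\tau_\alpha$ form a basis of the polynomials of degree at most $m$.

Let $\eta=\frac1{2d(d+1)}$. Choose a rational $\rho>0$ such that all entries of all matrices $A(\eta\rho x(t))$ are smaller than $\frac1{2N}$ in absolute value. With $\Phi_0=0$, choose numbers $c_{i,b}$ such that, identically in $x$,
\[
\sum_bc_{i,b}\,\tau_b(\eta\rho x)=\rho\Big(\varphi(x)+\Phi_i(x)-\frac1{d+1}\sum_{j=1}^dx_j\Big),\qquad 0\le i\le d.
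\]
The payoffs are
\[
r^1(i,a,b)=\frac1N-1_{a=b}+c_{i,b},\qquad r^2(i,a,b)=1_{a=b}-\frac1N .
\]
From any state, the next state is $j\ge1$ with probability $\frac1{d+1}+\eta A_{ab}(e_j)$, and is $0$ with the remaining probability. The assertions on the transition probabilities and on rationality are clear.

We prove by induction on $T$ that the equilibrium is unique, that player 1 receives the stated payoff, and that player 2 receives $0$. This is trivial for $T=0$. Assume it for $T$, and write $x=x(T)$ and $A=A(\eta\rho x)$. With $T+1$ stages left in state $i$, the players face a one-shot game in which player 2 receives $r^2(i,a,b)$ and player 1 receives
\[
\frac1N-(I-A)_{ab}+c_{i,b}+u_0(T)+\frac\rho{d+1}\sum_{j=1}^dx_j .
\]
Let $(\sigma^1,\sigma^2)$ be an equilibrium of this game, and let $b$ be an action with $\sigma^2_b\ge1/N$. Player 2 only uses actions at which $\sigma^1$ is maximal. So $\sigma^1_b>0$, and $b$ is a best response for player 1. For every action $a$, this implies
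\[
\sigma^2_a\ge\sigma^2_b+(A\sigma^2)_a-(A\sigma^2)_b>0 .
\]
Hence $\sigma^2$ has full support, and so $\sigma^1$ is uniform. Player 1 is then indifferent, which means that $(I-A)\sigma^2$ is a multiple of $\mathbf 1$. Summing the coordinates shows that it equals $\mathbf 1/N$. Therefore $\sigma^2=\tau(\eta\rho x)$, and the equilibrium is unique. Player 2 receives $0$, and player 1 receives $u_0(T)+\rho(\varphi(x)+\Phi_i(x))$, as required.
\end{proof}

\begin{corollary}
There is a two-player stochastic game with two states, four actions per player and transition probabilities at least $1/4$, which has a unique subgame-perfect equilibrium for each horizon $T$, and for which $u_i(T)/T$ does not converge. There is also a game with these last two properties that has three states, positive transition probabilities and rational data.
\end{corollary}

\begin{proof}
Take $\Phi(x)=x^2-2$, $\varphi(x)=x$ and $x(t)=2\cos(2^{t+1}\pi\omega)$. Let the binary expansion of $\omega$ alternate between blocks $00\ldots0$ and $0101\ldots01$, the ratio of the length of each block to the total length of the previous ones tending to infinity. The averages of $x(t)$ then accumulate at both $2$ and $-1$.

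For the second assertion, take the Stein--Ulam map $(x,y,z)\mapsto(x^2+2xy,\,y^2+2yz,\,z^2+2zx)$ of the two-dimensional simplex, written in the coordinates $(x,y)$. Zakharevich \cite{zakharevich} proved that the Ces\`aro means of its orbits diverge from every interior point other than the barycenter. We start from a rational such point, and take for $\varphi$ a coordinate whose means diverge.
\end{proof}

\end{document}
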